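# Non-Cooperative Bag-of-Task Scheduling: Shared Links and the Exact Selfishness Degradation Factor of Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady state of $K$ selfish bag-of-task applications on $N$ workers, when every CPU and every link is shared fairly among the connections that use it. Legrand and Touati computed this equilibrium on stars, where each worker has a private link. They left open its selfishness degradation factor, the largest factor by which cooperation can speed up all applications at once. We allow arbitrary sharing of links, provided that each worker is reached by one fixed route common to all applications. We prove that the equilibrium is still unique, compute it, and characterize when it is Pareto optimal. On trees we give a formula for its inefficiency and bound it by $\min(K,N)$. On stars we determine the degradation factor for every $K$ and $N$. Its largest value is $\lfloor K/2\rfloor+1$ for $K$ applications and $N$ for $N$ workers, so it is unbounded. Finally, trees are exactly the route systems on which no increase of capacity can harm all applications.

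## I. Introduction

The users of a large computing platform seldom coordinate. Each scheduler sends as many tasks as it can, and the system divides each resource evenly. Legrand and Touati [1] analyzed this competition for applications made of many identical tasks, whose cooperative scheduling had been studied in [3]. Their main theorem gives the unique equilibrium in closed form. From it they derive a criterion for Pareto optimality and the absence of Braess-like paradoxes.

Their analysis assumes that transfers to different workers never interfere, which excludes a shared backbone or a limited network card at the master. It also leaves open how much selfishness can cost. We address both points.

- In Section III we extend the main theorem of [1] to every network with one fixed route per worker. The equilibrium condition is what Bonald and Roberts [4] later called *bottleneck max fairness*, refining a notion of Dolev et al. [5]. Such allocations are unique with two resources but can form a continuum with three [4]. In our setting we obtain uniqueness and explicit rates with any number of links and CPUs. The computation adapts progressive filling for max-min fairness [7].

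- In Section IV-A we extend the Pareto criterion of [1] to all these networks. As in [1], the applications must not all have the same communication-to-computation ratio.

- In Section IV-B we describe the achievable throughputs on a tree by $K$ inequalities, which gives a formula for the inefficiency. The proof uses the lexicographically optimal flows of Megiddo [8] and Fujishige [9], and concave test functions as in Blackwell's comparison of experiments [10].

- In Sections IV-C and IV-D we study the selfishness degradation factor of [1], [2]. For stars, [1] states a lower bound of two and asks for the exact value. We give this value for every $K$ and $N$, and we give tight bounds in each parameter for trees. Wang, Li and Liang [11] had observed that a different rule, dominant resource fairness, can be very wasteful when applied server by server.

- In Section IV-E we show that the immunity to Braess-like paradoxes, proved for stars in [1], holds for trees and for no other route system.

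## II. Platform and Application Models

### A. Platform Model

A master serves workers $1,\dots,N$ through a finite set $E$ of links. Worker $n$ has computing power $W_n>0$, and link $e$ has bandwidth $B_e>0$. All data sent to a worker follow its *route*, a fixed nonempty set of links. We write $V_e$ for the set of workers whose route contains $e$.

**Definition 1.** The platform is a *tree* if any two sets $V_e$ are disjoint or nested. It is a *star* if each route is a single private link, whose bandwidth we then write $B_n$.

Routing along a tree rooted at the master gives a tree in this sense. Stars are the multi-port platforms of [1].

### B. Application Model

A task of application $k$ needs $b_k>0$ units of data and $w_k>0$ units of computation. We put $c_k=b_k/w_k$ and assume $c_1\le\dots\le c_K$.

If worker $n$ completes $\alpha_{n,k}$ tasks of application $k$ per time unit, we put $x_{nk}=w_k\alpha_{n,k}$. The *connection* $(n,k)$ then consumes $x_{nk}$ on the CPU of $n$, and $c_kx_{nk}$ on each link of the route of $n$. An allocation $x\ge0$ is *feasible* if

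$$\sum_k x_{nk}\le W_n\quad\text{for all }n,\qquad \sum_{n\in V_e}\sum_k c_kx_{nk}\le B_e\quad\text{for all }e.$$

A resource is *saturated* if its constraint is tight. The throughput of application $k$ is $a_k=\sum_n x_{nk}$. For a system $S$, that is, a platform with its applications, $U(S)$ is the set of feasible throughput vectors. It is convex, compact and closed downwards in $\mathbb R_+^K$.

### C. The Non-Cooperative Equilibrium

Every scheduler floods every worker. In steady state each connection is therefore held back by some resource, where fair sharing gives it at least as much as any other connection.

**Definition 2.** A *bottleneck* of a connection is a saturated resource that it uses and on which no connection consumes more. An *equilibrium* is a feasible allocation in which every connection has a bottleneck.

On a star, these are the conditions from which the Nash equilibrium is computed in [1, Propositions 1 and 2]. We study only the steady state; see [6] for the dynamics.

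Theorem 1 will show that the equilibrium is unique. Writing $a^{nc}$ for its throughputs, we define as in [1] the *inefficiency*

$$I(S)=\max_{a\in U(S)}\min_k\frac{a_k}{a^{nc}_k}=\max\{g: g\,a^{nc}\in U(S)\}.$$

This quantity is the same if throughput is counted in tasks. The *selfishness degradation factors* $\phi_{\rm star}(K,N)$ and $\phi_{\rm tree}(K,N)$ are the suprema of $I(S)$ over stars and over trees with $K$ applications and $N$ workers.

### D. A Simple Example

We often build a system by prescribing $x$ and setting every capacity equal to its load, except for some *ample* resources. An ample resource has a finite capacity larger than every load considered.

Take a star with four workers, $c=(M^5,M^9,M^{11},M^{15})$ with $M$ large, and $x_{nk}=\min(M^{-2n},M^{2n}/c_k)$. Let $W_1$ and $B_4$ be ample. Then $x$ is an equilibrium, and $a_k^{nc}=(1+O(1/M))\,x_{kk}$. If each worker $k$ is instead dedicated to application $k$, that application gets at least $3x_{kk}$. Cooperation thus almost triples every throughput.

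## III. Mathematical Formulation

Once links are shared, the workers can no longer be studied separately. We show that the network acts on each worker through a single number, and that the worker responds monotonically to it.

### A. Level Representation

Consider an equilibrium. The *level* of a saturated resource is the largest consumption of a connection on it. The level of an unsaturated resource is $\infty$. Let $\omega_n$ be the level of the CPU of $n$, and let $\beta_n$ be the least level of a link on its route.

**Proposition 1.** At an equilibrium, $x_{nk}=\min(\omega_n,\beta_n/c_k)>0$. In particular, $\omega_n$ and $\beta_n$ are not both infinite.

*Proof.* By definition $x_{nk}\le\omega_n$ and $c_kx_{nk}\le\beta_n$. A bottleneck makes one of these an equality. Levels are positive because capacities are. ∎

### B. Response of a Single Worker

For $0\le\beta<\infty$, define

$$\Omega_n(\beta)=\max_{1\le m\le K}\frac1m\Big(W_n-\beta\sum_{k>m}\frac1{c_k}\Big),\qquad \xi_{nk}(\beta)=\min\Big(\Omega_n(\beta),\frac{\beta}{c_k}\Big).$$

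Put $\xi_{nk}(\infty)=W_n/K$ and $G_n(\beta)=\sum_kc_k\xi_{nk}(\beta)$. Let $\bar c_m$ be the mean of $c_1,\dots,c_m$, with $\bar c_0=0$ and $\bar c=\bar c_K$. Let $s_m=\sum_{k>m}(1-\bar c_m/c_k)$.

**Proposition 2.**

1. At an equilibrium, $x_{nk}=\xi_{nk}(\beta_n)$.
2. If $0<\beta<\beta'\le\infty$, then $G_n(\beta)\le G_n(\beta')$, with equality only if $\xi_{nk}(\beta)=\xi_{nk}(\beta')$ for all $k$.
3. For finite $\beta$,
$$\sum_k\xi_{nk}(\beta)=\min\Big(W_n,\sum_k\frac\beta{c_k}\Big),\qquad G_n(\beta)=\min_{0\le m\le K}\big(\bar c_mW_n+s_m\beta\big).\tag{1}$$

*Proof.* We drop the index $n$. Item 1 for $\beta=\infty$ and item 3 for $\beta=0$ are immediate. Fix $0<\beta<\infty$, put $H=\sum_k\beta/c_k$, and consider

$$h(\omega)=\sum_k\min(\omega,\beta/c_k)=\min_{0\le m\le K}\Big(m\omega+\beta\sum_{k>m}\frac1{c_k}\Big).$$

This function increases strictly on $[0,\beta/c_1]$ and equals $H$ afterwards. Call $\omega\in(0,\infty]$ *admissible* if $h(\omega)\le W$, with equality when $\omega$ is finite.

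If $H\le W$, every admissible $\omega$ is at least $\beta/c_1$. So is $\Omega(\beta)$, by its term $m=1$. If $H>W$, the only admissible value is the root of $h(\omega)=W$, which is $\Omega(\beta)$ by the second expression for $h$. In both cases, every admissible $\omega$ satisfies $\min(\omega,\beta/c_k)=\xi_k(\beta)$. This proves item 1 and the first formula in (1). It also shows that $\xi(\beta)=\xi(\infty)$ for $\beta\ge c_KW/K$, since $W/K$ is then admissible.

For item 2 we may therefore take $\beta'$ finite. Put $d_k=\xi_k(\beta')-\xi_k(\beta)$ and $\tau=\beta/\Omega(\beta')$, and note that $0<\Omega(\beta')\le\Omega(\beta)$.

- If $c_k>\tau$, then $\xi_k(\beta')>\beta/c_k$, so $d_k>0$.
- If $c_k\le\tau$, then $\xi_k(\beta)\ge\Omega(\beta')$, so $d_k\le0$.

The first formula in (1) gives $\sum_kd_k\ge0$. Hence

$$G(\beta')-G(\beta)=\tau\sum_kd_k+\sum_k(c_k-\tau)d_k\ge0.$$

In case of equality no $d_k$ is positive, and then all of them vanish.

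Finally, for each $m$,

$$G(\beta)=\bar c_m\sum_k\xi_k+\sum_{k\le m}(c_k-\bar c_m)\xi_k+\sum_{k>m}(c_k-\bar c_m)\xi_k .$$

The three terms are at most $\bar c_mW$, $0$ and $s_m\beta$. The middle bound is Chebyshev's sum inequality, as $\xi_k$ is nonincreasing in $k$. If $H\le W$, all three bounds are tight for $m=0$. Otherwise they are tight when $m$ is the number of indices with $\xi_k=\Omega(\beta)$. ∎

### C. Solution of the Equations

We assign a value $\gamma_n$ to each worker. Initially all workers are *free*. While a free worker remains, we perform the following round.

1. For each link $e$ used by a free worker, let $t_e$ be the least solution $t$ of
$$\sum_{n\in V_e\text{ free}}G_n(t)+\sum_{n\in V_e\text{ fixed}}G_n(\gamma_n)=B_e,\tag{2}$$
or $\infty$ if there is none. By (1), this equation is piecewise linear.
2. Let $t^*=\min_et_e$. Fix $\gamma_n=t^*$ for every free worker whose route contains a link with $t_e=t^*$.

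**Theorem 1.** On every platform with one fixed route per worker there is exactly one equilibrium. The procedure ends after at most $\min(N,|E|)$ rounds, and the equilibrium is

$$\alpha^{nc}_{n,k}=\begin{cases}\min\Big(\dfrac{\Omega_n(\gamma_n)}{w_k},\dfrac{\gamma_n}{b_k}\Big)&\text{if }\gamma_n<\infty,\\[2mm] \dfrac{W_n}{Kw_k}&\text{otherwise.}\end{cases}$$

*Proof. Existence.* Each round fixes at least one worker and removes at least one link from consideration. This bounds the number of rounds. After a round with finite $t^*$, every link that still has a free worker is strictly below capacity at $t=t^*$. The successive values of $t^*$ therefore increase.

Let $x_{nk}=\xi_{nk}(\gamma_n)$. The CPU constraints hold by (1) and the definition of $\xi_{nk}(\infty)$. The constraint of link $e$ holds because $t^*\le t_e$ in the round that fixes its last free workers.

Suppose that $c_kx_{nk}=\gamma_n$. The link that fixed $n$ is saturated, and all its workers $p$ have $\gamma_p\le\gamma_n$. It is thus a bottleneck of $(n,k)$. Suppose instead that $c_kx_{nk}<\gamma_n$. Then the CPU of $n$ is saturated, by (1) or because $\gamma_n=\infty$, and $x_{nk}$ is the largest rate on it. So $x$ is an equilibrium.

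*Uniqueness.* Let $x\ne x'$ be equilibria with levels $\beta_n$ and $\beta_n'$. Let $D$ be the set of workers on which they differ. By Proposition 2, $\beta_p\neq\beta_p'$ for $p\in D$. Choose $n\in D$ minimizing $\min(\beta_n,\beta'_n)$, and assume by symmetry that $\beta_n<\beta_n'$.

Some link $e$ on the route of $n$ is saturated by $x$ at level $\beta_n$. Each $p\in V_e\cap D$ satisfies $\beta_p\le\beta_n\le\beta'_p$. By Proposition 2, it uses strictly more bandwidth in $x'$ than in $x$. The other workers of $V_e$ use the same bandwidth in both. Since $n\in V_e\cap D$, the allocation $x'$ overloads $e$, a contradiction. ∎

On a star, (2) reads $G_n(t)=B_n$. Hence $\gamma_n=\infty$ if $B_n>\bar cW_n$, and otherwise

$$\gamma_n=\max_{m:\,s_m>0}\frac{B_n-\bar c_mW_n}{s_m}.$$

This recovers the formulas of [1, Theorem 1].

**Remark 1.** Uniqueness can fail if routes depend on the application. Take one worker with $W=1$, ratios $c=(1,2,2)$ and two links of bandwidth 1. Application 1 uses both links, application 2 only the first, and application 3 only the second. Then $x=(s,\frac{1-s}2,\frac{1-s}2)$ satisfies Definition 2 for every $s\in[\frac13,\frac12]$. This is similar to the three-resource example of [4].

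## IV. Inefficiencies and Paradoxes

From now on $x$ is the equilibrium, and $z_n=\sum_kc_kx_{nk}$ is the *traffic* of worker $n$. A *flow* is a vector $y\in\mathbb R_+^N$ with $\sum_{n\in V_e}y_n\le B_e$ for all $e$. For $0<t\le\infty$, let

$$F(t)=\max\Big\{\sum_ny_n:\ y\text{ is a flow and }y_n\le tW_n\text{ for all }n\Big\}.$$

**Proposition 3.** On a tree, let $y$ be a flow and let $X$ be a union of sets $V_e$ of links saturated by $y$. Then

$$F(t)\le\sum_{n\in X}y_n+\sum_{n\notin X}tW_n.\tag{3}$$

Moreover, the equilibrium of a tree satisfies $\sum_nz_n=F(\bar c)$.

*Proof.* The distinct maximal sets among these $V_e$ partition $X$, and no flow sends more than $y$ into any of them. This gives (3). By (1) with $m=K$, we have $z_n\le\bar cW_n$. Equality holds when $\beta_n=\infty$. Now apply (3) to $y=z$, using all saturated links. ∎

### A. A Condition for Pareto Optimality

**Theorem 2.** Consider any platform, and assume $c_1<c_K$. The equilibrium is Pareto optimal if and only if all CPUs are saturated or $\sum_nz_n=F(\infty)$. On a tree, the second condition holds if and only if every route contains a saturated link.

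*Proof.* Every $a\in U(S)$ satisfies $\sum_ka_k\le\sum_nW_n$ and $\sum_kc_ka_k\le F(\infty)$. Each condition makes one of these tight, so each is sufficient.

Conversely, if $a^{nc}$ is Pareto optimal, then $x$ maximizes $\sum_k\lambda_ka_k$ for some nonzero $\lambda\ge0$. Linear programming duality gives prices $p_e\ge0$ and $q_n\ge0$ that vanish on unsaturated resources. Since all $x_{nk}$ are positive, complementary slackness gives

$$\lambda_k=c_kP_n+q_n\quad\text{for all }n,k,\qquad\text{where }P_n=\sum_{e:\,n\in V_e}p_e.$$

The equations for $k=1$ and $k=K$ show that $P_n=P$ and $q_n=q$ do not depend on $n$. If $q>0$, all CPUs are saturated. Otherwise $P>0$, and every flow $y$ satisfies $P\sum_ny_n\le\sum_ep_eB_e=P\sum_nz_n$.

For the last claim, $z$ can be increased if some route has no saturated link. The converse follows from (3). ∎

For example, if all routes cross the master's network card, the equilibrium is Pareto optimal whenever that card is saturated.

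### B. Measuring the Inefficiency on Trees

Let $y_n=tW_n$ grow with $t$, and freeze $y_n$ as soon as its route contains a saturated link. Call the final value $v_n$. This is the weighted lexicographically optimal flow of [8], [9]. On a star, $v_n=B_n$. At time $t$ the flow is $\min(v_n,tW_n)$, so on a tree (3) gives

$$F(t)=\sum_n\min(v_n,tW_n).\tag{4}$$

**Theorem 3.** On a tree, a vector $a\ge0$ belongs to $U(S)$ if and only if

$$\sum_k\min(c_k,t)\,a_k\le F(t)\tag{5}$$

for $t=c_1,\dots,c_K$. In that case (5) holds for every $t>0$. Consequently,

$$I(S)=\min_{1\le m\le K}\ \frac{\sum_n\min(v_n,c_mW_n)}{\sum_k\min(c_k,c_m)\,a_k^{nc}}.$$

*Proof.* If $x'$ is feasible, then $y_n=\sum_k\min(c_k,t)x'_{nk}$ is a flow with $y_n\le tW_n$. So (5) is necessary for every $t$.

Now let $a$ satisfy the $K$ inequalities. Since $U(S)$ is convex, compact and closed downwards, it suffices to find, for each nonzero $\lambda\ge0$, some $a'\in U(S)$ with $\lambda\cdot a'\ge\lambda\cdot a$.

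Let $\psi$ be the least concave nondecreasing function on $[0,\infty)$ with $\psi(0)=0$ and $\psi(c_k)\ge\lambda_k$ for all $k$. It is piecewise linear and eventually constant. Each breakpoint is some $c_m$ with $\psi(c_m)=\lambda_m$. Let $J$ contain one such index per breakpoint. Then $\psi(c)=\sum_{m\in J}\mu_m\min(c,c_m)$ with all $\mu_m>0$, and

$$\lambda\cdot a\le\sum_k\psi(c_k)a_k\le\sum_{m\in J}\mu_mF(c_m).$$

We build $x'$ using only applications of $J$. For worker $n$, put $C=v_n/W_n$.

- If $C$ is at most the least ratio $c_k$ with $k\in J$, run that application at rate $v_n/c_k$.
- Otherwise, if $C$ is at least the largest such ratio, run that application at rate $W_n$.
- Otherwise, mix two applications with consecutive ratios in $J$ that enclose $C$, so as to use exactly $W_n$ of CPU and $v_n$ of bandwidth.

This allocation is feasible because $v$ is a flow. In each case,

$$\sum_k\min(c_k,c_m)x'_{nk}=\min(v_n,c_mW_n)\quad\text{for all }m\in J.$$

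As $\lambda_k=\psi(c_k)$ on $J$, formula (4) gives $\lambda\cdot a'=\sum_{m\in J}\mu_mF(c_m)$. ∎

### C. Selfishness Degradation Factor of Trees

Put $f_n(t)=\sum_k\min(c_k,t)x_{nk}$. By (5),

$$I(S)\le \frac{F(t)}{\sum_nf_n(t)}\quad\text{for all }0<t<\infty.\tag{6}$$

To evaluate $f_n$, let $\theta_n=\beta_n/\omega_n\in[0,\infty]$ and

$$L(t)=\sum_k\Big(1-\frac{c_k}t\Big)^+,\qquad R(t)=\sum_k\Big(1-\frac t{c_k}\Big)^+ .$$

The function $L$ is continuous and nondecreasing, with $L(0)=0$ and $L(\infty)=K$. Also $L+R\le K$.

By Proposition 1, $x_{nk}=\omega_n$ when $c_k\le\theta_n$, and $c_kx_{nk}=\beta_n$ when $c_k\ge\theta_n$. If $\theta_n>0$, the CPU of $n$ is saturated, and therefore

$$W_n=\omega_n\big(K-R(\theta_n)\big),\qquad f_n(t)=tW_n-t\omega_nL(t)\quad\text{for }t\le\theta_n.\tag{7}$$

If $\theta_n<\infty$, the route of $n$ contains a saturated link, and

$$z_n=\beta_n\big(K-L(\theta_n)\big),\qquad f_n(t)=z_n-\beta_nR(t)\quad\text{for }t\ge\theta_n.\tag{8}$$

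The sufficiency part of Theorem 2 does not use $c_1<c_K$. Hence, on a tree,

$$I(S)>1\ \Longrightarrow\ \text{some worker has }\theta_n=0\text{ and another has }\theta_n=\infty.\tag{9}$$

**Theorem 4.** On every tree, $I(S)\le c_K/\bar c\le K$ and $I(S)\le N$. Moreover, $\phi_{\rm tree}\big(K,(K-1)^2+1\big)=K$ for all $K\ge2$.

*Proof. The bound in $K$.* By (6) at $t=c_K$ and Proposition 3, $I(S)\le F(c_K)/F(\bar c)$. Scaling a flow by $\bar c/c_K$ shows that this is at most $c_K/\bar c$.

*The bound in $N$.* Assume $I(S)>1$. Put $\ell_n=L(\theta_n)/K$. Number the workers by nondecreasing $\beta_n$, breaking ties by nonincreasing $\ell_n$. For $0\le i<N$, let $u_i=\min_{n>i}\ell_n$. By (9), $u_0=0$ and $u_{N-1}=1$.

The quantity $(N-1)u_i-i$ vanishes at both ends of this range, so it has a maximizer $i\ge1$. Then

$$(N-1)(u_i-u_s)\ge i-s\quad\text{for }0\le s<i.\tag{10}$$

In particular $u_{i-1}<u_i$, so $\ell_i<\ell_{i+1}$. The tie-breaking rule now forces $\beta_i<\beta_{i+1}$.

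Each worker $n\le i$ has a saturated link of level $\beta_n$. All workers $p$ on that link satisfy $\beta_p\le\beta_i$, and hence $p\le i$. So (3) applies with $X=\{1,\dots,i\}$:

$$F(t)\le\sum_{n\le i}z_n+\sum_{n>i}tW_n.\tag{11}$$

Let $\ell=(1-1/N)u_i\in(0,1)$, and choose $t$ with $L(t)=K\ell$. We bound the two sums in turn.

For $n>i$ we have $\ell_n\ge u_i>\ell$, so $\theta_n>t$. By (7), $W_n\ge K\omega_n\ell_n$, and

$$f_n(t)\ge tW_n(1-\ell/\ell_n)\ge tW_n/N.$$

For $n\le i$, (8) gives $z_n=K\beta_n(1-\ell_n)$. If $\ell>\ell_n$, then $t>\theta_n$, and $R(t)\le K(1-\ell)$ gives $f_n(t)\ge K\beta_n(\ell-\ell_n)$. In all cases, therefore,

$$z_n-Nf_n(t)\le K\beta_nd_n,\qquad\text{where }d_n=1-\ell_n-N(\ell-\ell_n)^+.$$

We have both $d_n\le1$ and $d_n\le1-(N-1)(u_i-\ell_n)$. For $s<i$, the inequality $u_s<u_i$ shows that some $n\in\{s+1,\dots,i\}$ has $\ell_n=u_s$. Use the second bound for this $n$ and the first for the others. By (10),

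$$\sum_{n=s+1}^id_n\le(i-s)-(N-1)(u_i-u_s)\le0.$$

With $\beta_0=0$, summation by parts gives

$$\sum_{n\le i}\beta_nd_n=\sum_{s=0}^{i-1}(\beta_{s+1}-\beta_s)\sum_{n=s+1}^id_n\le0.$$

The right side of (11) is thus at most $N\sum_nf_n(t)$, and (6) gives $I(S)\le N$.

*Tightness in $K$.* Let $M>1$, $c_1=\dots=c_{K-1}=1$, $c_K=M^3$ and $Q=K(K-2)$. Prescribe the following rates on $Q+2=(K-1)^2+1$ workers.

| Workers | Route | $x_{nk}$ for $k<K$ | $x_{nK}$ | CPU |
|---|---|---|---|---|
| first | link $e$ | $1$ | $M^{-3}$ | ample |
| next $Q$ | link $e$ | $M^{-1}$ | $M^{-3}$ | saturated |
| last | ample private link | $M^{-2}$ | $M^{-2}$ | saturated |

Let $B_e$ equal its load, which is at least $K+Q=K(K-1)$. The connections that consume 1 on $e$ have $e$ as a bottleneck. All others have their CPU as a bottleneck. So this is the equilibrium. As $M\to\infty$, we have $a_k^{nc}\to1$ for $k<K$, and $M^2a_K^{nc}\to1$.

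Under cooperation, each application $k<K$ can get rate $K$ on the first worker, while application $K$ gets $KM^{-2}$ on the last. Hence $I(S)\to K$. ∎

### D. Selfishness Degradation Factor of Stars

We now answer the question of [1]. Since $\phi_{\rm star}(K,1)=1$, we assume $N\ge2$. A *chain* is a sequence of integers $0=j_1\le j_2\le\dots\le j_N=K$.

**Theorem 5.** For all $K\ge1$ and $N\ge2$,

$$\phi_{\rm star}(K,N)=\max_{\text{chains}}\ \min_{\substack{1\le n<N\\ j_n<m\le j_{n+1}}}\ \max\Big(\frac{K-j_n}{m-j_n},\ \frac{j_{n+1}}{j_{n+1}-m+1}\Big).\tag{12}$$

*Proof. Upper bound.* The right side is at least 1, so assume $I(S)>1$. Let $j_n$ be the number of applications with $c_k\le\theta_n$, and number the workers by nondecreasing $j_n$. By (9), this sequence is a chain. Take any $n$ and $m$ with $j_n<m\le j_{n+1}$. Note that $L(c_m)\le m-1$ and $R(c_m)\le K-m$.

A worker $p>n$ has $\theta_p\ge c_m$ and $W_p\ge j_p\omega_p$. By (7),

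$$\frac{c_mW_p}{f_p(c_m)}\le\frac{j_p}{j_p-m+1}\le\frac{j_{n+1}}{j_{n+1}-m+1}.$$

A worker $p\le n$ has $\theta_p<c_m$ and $B_p=z_p\ge(K-j_p)\beta_p$. By (8),

$$\frac{B_p}{f_p(c_m)}\le\frac{K-j_p}{m-j_p}\le\frac{K-j_n}{m-j_n}.$$

Since $F(c_m)=\sum_p\min(B_p,c_mW_p)$, inequality (6) bounds $I(S)$ by the inner maximum in (12). This holds for every pair $(n,m)$.

*Lower bound.* Fix a chain, and let $g$ be the corresponding minimum in (12). For $n<N$, split $\{j_n+1,\dots,j_{n+1}\}$ into two sets. The initial segment $X_n$ consists of the $m$ with $(K-j_n)/(m-j_n)\ge g$, and $Y_{n+1}$ is the rest. Put $X_N=Y_1=\emptyset$. By the definition of $g$, every $m\in Y_{n+1}$ satisfies $j_{n+1}/(j_{n+1}-m+1)\ge g$. Taking the last element of $X_n$ and the first element of $Y_n$, when they exist, we get

$$g|X_n|\le K-j_n,\qquad g|Y_n|\le j_n.\tag{13}$$

For $M>1$, set $c_k=M^{4n+1}$ on $X_n$ and $c_k=M^{4n-1}$ on $Y_n$. Exactly $j_n$ applications then have $c_k<M^{4n}$. Prescribe

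$$x_{nk}=\min\big(M^{-2n},\,M^{2n}/c_k\big).$$

Make $W_n$ ample if $j_n=0$, and make $B_n$ ample if $j_n=K$. Set all other capacities equal to their loads. On worker $n$, the first $j_n$ applications have the CPU as a bottleneck, and the others have the link. So $x$ is the equilibrium, and

$$W_n\ge j_nM^{-2n},\qquad B_n\ge(K-j_n)M^{2n}.$$

For $k\in X_n\cup Y_n$ and $p\ne n$, we have $x_{pk}\le x_{nk}/M$. Hence $a_k^{nc}\le(1+N/M)x_{nk}$.

Fix $0<g'<g$, and run each $k\in X_n\cup Y_n$ only on worker $n$, at rate $g'x_{nk}$. The CPU load and the link load of worker $n$ become

$$g'M^{-2n}\Big(|Y_n|+\frac{|X_n|}M\Big)\qquad\text{and}\qquad g'M^{2n}\Big(|X_n|+\frac{|Y_n|}M\Big).$$

A CPU that is not ample has $j_n\ge1$, and a link that is not ample has $K-j_n\ge1$. By (13), the new allocation is therefore feasible for large $M$. Thus $I(S)\ge g'/(1+N/M)$. Let $M\to\infty$ and then $g'\to g$. ∎

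**Corollary 1.** Let $N\ge2$.

1. $\phi_{\rm star}(K,N)\le\lfloor K/2\rfloor+1$, with equality if $N>K$.
2. $\phi_{\rm star}(K,N)\le\phi_{\rm tree}(K,N)\le N$, with equality throughout if $N(N-1)$ divides $K$.
3. $\phi_{\rm star}(K,N)\ge1+\frac{K-1}{d+1}$, where $d=\lceil K/(N-1)\rceil$. Hence both factors are $\Theta(\min(K,N))$.

*Proof.* The inner maximum in (12) is at most $\max(K-m+1,m)$. Equality holds for a chain with steps at most 1, which exists if $N>K$. Minimizing over $m$ gives item 1.

The upper bound in item 2 is Theorem 4. If $N(N-1)$ divides $K$, take $j_n=(n-1)d$. The numbers $(K-j_n)/N$ and $j_{n+1}/N$ are then integers with sum $d$. The two denominators in (12) have sum $d+1$. So $m-j_n\le(K-j_n)/N$ or $j_{n+1}-m+1\le j_{n+1}/N$, and one of the two fractions is at least $N$.

For item 3, take a chain with steps at most $d$. In a step of length $\delta$, the larger fraction is at least the mediant $(K+\delta)/(\delta+1)\ge1+(K-1)/(d+1)$. This is at least $\min(K,N-1)/3$. ∎

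For instance, $\phi_{\rm star}(K,2)=K/\lceil K/2\rceil$. Theorem 4 and Corollary 1 also show that, for $K$ applications, passing from stars to trees raises the worst case from $\lfloor K/2\rfloor+1$ to $K$.

### E. Braess-like Paradoxes

As in [1], a *Braess-like paradox* is an increase of capacities that strictly lowers the equilibrium throughput of every application.

**Theorem 6.** Fix the routes and the applications. Some choice of capacities admits a Braess-like paradox if and only if the platform is not a tree.

*Proof.* On a tree, Proposition 3 gives $\sum_kc_ka_k^{nc}=F(\bar c)$. This quantity is nondecreasing in every capacity, so the throughputs cannot all decrease.

Otherwise there are links $e,e'$ and workers $1\in V_e\cap V_{e'}$, $2\in V_e\setminus V_{e'}$ and $3\in V_{e'}\setminus V_e$. This is the classical line network of max-min fairness [7]. Give $e$ and $e'$ bandwidth 1, and all other links bandwidth 4. Let $W_2=W_3=2/c_1$. Give every other worker power $\delta/(Nc_K)$, with $0<\delta<1$, so that their total traffic is at most $\delta$.

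No link other than $e$ and $e'$ can be saturated, and neither can the CPUs of workers 2 and 3. Hence $e$ and $e'$ are saturated, and $z_2,z_3\ge1-\delta$. Both traffics are split equally among the applications, so $c_ka_k^{nc}\ge(2-2\delta)/K$ for all $k$.

Now raise $W_1$ to $2/c_1$. The same observations on saturation hold, and the CPU of worker 1 cannot be saturated either. Thus $z_n=K\beta_n$ for $n\le3$, and $\beta_1=\min(\beta_2,\beta_3)$. Say $\beta_1=\beta_2$. Since $e$ is saturated, $z_1\ge(1-\delta)/2$. It follows that $z_1+z_2+z_3\le2-z_1\le(3+\delta)/2$. These traffics are again split equally, so

$$c_ka^{nc}_k\le\frac{3+\delta}{2K}+\delta\quad\text{for all }k.$$

For small $\delta$, every application has lost throughput. ∎

## V. Conclusion

The equilibrium of Legrand and Touati remains unique and explicit without the multi-port hypothesis, as long as all applications reach each worker by the same fixed route. Its worst-case inefficiency on stars is given by (12) and grows linearly in $\min(K,N)$. Trees have the same order of inefficiency, and they are the only route systems free of Braess-like paradoxes.

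Two questions remain open. For trees we have found the worst case in $K$ and in $N$ separately, but not for every pair $(K,N)$. We have also not shown that flooding schedulers converge to the equilibrium; in a fluid model with window control, convergence is proved for two resources in [6].
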